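# Which Priorities Make Stable Matchings Likely? A Characterization for Large Random Markets with Siblings and Short Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** A daycare market with siblings need not have a stable matching. Sun, Yokoyama and Yokoo showed that a large random market is likely to have one when all daycares use almost the same priority ordering, and they asked what else can account for existence.

We answer this question for their model of random preferences, with bounded lists, family sizes and quotas, and with the number of daycares proportional to the number of children. The priorities are arbitrary, but fixed before the preferences are drawn. Let $\Delta$ be their normalized Kendall-tau distance from the nearest common ranking of families, counting only comparisons that involve a child with siblings. A stable matching exists with probability tending to 1 if and only if $\Delta\to0$. With unit quotas, the probability of non-existence is $\Theta(\Delta)$ for every priority profile.

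A polynomial-time algorithm achieves failure probability $O(\Delta)$, even with unbounded quotas. The guarantee extends to siblings who want the same daycare, provided that daycares rank siblings consecutively.

## 1 Introduction

Centralized matching markets are designed around stability [Gale and Shapley, 1962]. When applicants submit joint preferences, as couples of doctors and families with several children do, a stable matching may fail to exist [Roth, 1984], and deciding existence is NP-hard [Ronn, 1990]. Clearinghouses nevertheless find stable matchings year after year.

Two explanations have come from the study of large random markets. One is that joint applicants are rare [Kojima et al., 2013; Ashlagi et al., 2014]. This does not fit Japanese daycare markets, where up to about a fifth of the children apply with siblings. For these markets, Sun, Yokoyama and Yokoo [2025] proposed a second explanation: daycares have similar priorities. They draw priorities over $n$ children from a Mallows distribution with dispersion $O(\log n/n)$, so a typical daycare inverts only $O(\log n)$ of the $\binom n2$ pairs in a reference ordering. They close by asking which other factors lead to existence.

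We show that, in their preference model, the two explanations are instances of one condition, and that this condition is also necessary. The relevant quantity is the *sibling distance* $\Delta$. It is the normalized number of disagreements between the daycares and the best common ranking of families. Disagreements about two children without siblings are not counted. Thus $\Delta$ is small when siblings are rare, and also when the daycares roughly agree and rank siblings near each other.

Our contributions are as follows. All the probabilistic results assume bounded lists and family sizes, $\Omega(n)$ daycares, and daycares of comparable popularity.

First, we introduce the Bracketed Deferred Acceptance (BDA) algorithm. It runs in polynomial time, and every matching it returns is stable in the strong sense of Sun et al. (Theorem 1).

Second, for every priority profile and all quotas, BDA fails with probability $O(\Delta)$. Conversely, suppose there are $\Theta(n)$ daycares with quotas at most $q$. Then no stable matching exists with probability $\Omega(\Delta^q)$, apart from the range $\Delta=O(n^{-2})$ when $q>1$ (Theorem 2). In such markets, existence has probability tending to 1 exactly when $\Delta\to0$. Equivalently, the priorities must be within $o(n^2)$ swaps per daycare of a profile that guarantees stability for *all* preferences and quotas (Theorem 3).

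Third, the upper bound allows a family to rank the combinations of its listed daycares in any way. It also allows siblings to share their lists, if daycares rank siblings consecutively (Theorem 4).

## 2 Related Work

Kojima et al. [2013] prove existence with high probability for short lists and $O(n^a)$ couples, where $a<1/2$. Ashlagi et al. [2014] allow $n^{1-\epsilon}$ couples and long lists, given an excess of positions. They also exhibit markets with linearly many couples and random priorities in which non-existence has constant probability. Sun et al. [2025], the closest work to ours, obtain existence with linearly many siblings under nearly identical priorities. Kuno et al. [2026] invoke that result to support a stability assumption in their empirical study. Our bounds apply to every priority profile and give a necessary and sufficient condition. They do not cover the long lists of Ashlagi et al.

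In the worst case, a common ranking of individuals does not ensure existence [Biró et al., 2011]. Conditions that do ensure it are known for restricted preferences of couples [Klaus and Klijn, 2005; Khare and Roy, 2025]. Other work changes the quotas [Nguyen and Vohra, 2018; Wu et al., 2026] or weakens stability [Aziz et al., 2026]. We keep both unchanged.

Several of our ingredients have precedents. Enclosing solutions between converging lower and upper bounds appears in Echenique and Yenmez [2007]. That rejection chains tend to end at an institution nobody else lists is the key observation of Immorlica and Mahdian [2005] and Kojima et al. [2013]. Like Ashlagi et al. [2014], we prove non-existence by finding a small unsolvable submarket. Our main estimate bounds a quantity by its own response to artificial perturbations, an idea inspired by the ghost field of Aizenman and Barsky [1987] in percolation.

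## 3 Preliminaries

### 3.1 Model

A set $C$ of $n$ children is partitioned into families. We write $C_f$ for the children of family $f$ and $f_c$ for the family of child $c$, and we assume $|C_f|\le K$. The set $F^S$ consists of the *sibling families*, those with at least two children, and $C^S$ is the set of their children. The remaining families form the set $F^O$ of *singles*. We identify a single with its child.

There is a set $D$ of $m$ daycares. Daycare $d$ has a quota $Q_d\ge1$ and a linear priority ordering $\succ_d$ on $C$, and it finds every child acceptable. The symbol $d_0\notin D$ stands for being unmatched.

Each child has a list of daycares, and $(c,d)$ is *listed* if $d$ is on the list of $c$. A *tuple* $\tau$ for $f$ places each child of $f$ at a daycare on that child's list or at $d_0$. Family $f$ strictly ranks a set of acceptable tuples, the worst of which is $(d_0,\dots,d_0)$. For a single, this ranking is its list followed by $d_0$.

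### 3.2 Fundamental Properties

A *matching* $\mu$ gives every family an acceptable tuple and respects all quotas. Let $\mu(d)$ be the set of children at $d$. The choice function $\mathrm{Ch}_d$ selects the $Q_d$ highest-priority children of a set, or all of them if there are fewer.

**Definition 1 (Stability).** Family $f$ *blocks* $\mu$ with a tuple $\tau$ if it prefers $\tau$ to $\mu(f)$ and, for every $d\in D$,
$$\tau^{-1}(d)\subseteq \mathrm{Ch}_d\big((\mu(d)\setminus C_f)\cup\tau^{-1}(d)\big).$$
A matching is *stable* if no family blocks it. Replacing $\mu(d)\setminus C_f$ by $\mu(d)$ defines *ABH-stability*.

These are the notions of Sun et al. [2025] and Ashlagi et al. [2014], respectively. Every stable matching is ABH-stable.

### 3.3 Non-existence of Stable Matchings

**Definition 2 (Conflict).** A *conflict* is a quintuple $(c,c',x,d,d')$ in which $c\ne c'$ are siblings, $x$ is a child of another family, $d\ne d'$, and
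$$c\succ_d x,\qquad x\succ_{d'}c'.$$

**Example 1** (cf. Klaus and Klijn, 2005). Take a conflict and unit quotas. The family of $c$ wants only the tuple that places $c$ at $d$, $c'$ at $d'$ and any other children at $d_0$. The family of $x$ wants only to place $x$, at $d$ or else at $d'$. Nobody else applies.

If the siblings are matched, $x$ blocks with $d'$. If they are not, $x$ must be at $d$, and then the siblings block. So no matching is ABH-stable.

## 4 Bracketed Deferred Acceptance (BDA)

### 4.1 Rejection Chains

An *application* is a listed pair. For a set $A$ of applications, let $\rho_A(c,d)$ be the number of applications in $A$ to $d$ that come from outside the family of $c$ and have higher priority than $c$.

Given a set $S$ of applications by children in $C^S$, let $A(S)$ be the smallest set $A\supseteq S$ that obeys the following rule.

> A single's application $(x,d)$ belongs to $A$ whenever $\rho_A(x,d')\ge Q_{d'}$ for every $d'$ that $x$ prefers to $d$.

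This is the set of applications made in deferred acceptance when each member of $S$ is a separate applicant with no second choice. It can be built from $S$ by adding one forced application at a time, and it increases with $S$. By minimality, a single's application lies in $A(S)$ *only* if the condition in the rule holds. Daycare $d$ *holds* its $Q_d$ best applications in $A(S)$ and *rejects* the others.

**Definition 3 (Rejection Chain).** Add a new application $z$ to $S$. Its daycare rejects at most one further application, possibly $z$ itself. If that application belongs to a single with another daycare on its list, the single applies to the next one, and the step repeats. The applications so added, beginning with $z$, form the *rejection chain* of $z$.

Each addition is forced and the final set obeys the rule. Hence the chain is exactly $A(S\cup\{z\})\setminus A(S)$.

### 4.2 Description of BDA

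A tuple $\tau$ is *open* under $A$ if every child $c$ that it places at some $d\in D$ satisfies
$$\rho_A(c,d)+|\{c'\in\tau^{-1}(d):c'\succeq_d c\}|\le Q_d.$$

During the algorithm, a sibling family is either *undecided* or has been *decided* on a tuple $\tau_f$. Let $S^-$ consist of the applications in the decided tuples. Let $S^+$ consist of $S^-$ and all listed pairs of undecided families. Put $A^\pm=A(S^\pm)$ and $\rho^\pm=\rho_{A^\pm}$.

Applications in $A^+\setminus A^-$ are *pending*. A family $f$, single or not, is *threatened at $d$* if $\rho^-(c,d)<\rho^+(c,d)$ for some listed pair $(c,d)$ with $c\in C_f$. An *interleaving* consists of siblings $c,c'$ and a child $z$ of another family who all list a daycare $d$ with $c\succ_d z\succ_d c'$.

**Algorithm (BDA).**

1. Start with all sibling families undecided. While some undecided family is threatened nowhere, decide the first such family on its best tuple that is open under $A^-$, and recompute $A^\pm$.
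2. If the instance has an interleaving, report a *Type-1* unsuccessful termination.
3. If a family remains undecided, report a *Type-2* unsuccessful termination.
4. Otherwise, return the applications held in $A^-$.

As Step 1 proceeds, $A^-$ grows and $A^+$ shrinks. The counts $\rho^\pm$ at the listed pairs of a decided family therefore never change again, and $\tau_f$ remains its best open tuple.

### 4.3 Successful Termination

**Theorem 1.** *BDA runs in polynomial time. If it terminates successfully, it returns a stable matching.*

*Proof.* There are at most $|F^S|$ decisions, each followed by two runs of deferred acceptance. Let $A$ be the final $A^-$. Each $\tau_f$ is open, so its applications are held. A single has at most one held application. Thus the output is a matching $\mu$.

Suppose that $f$ prefers $\tau$ to $\mu(f)$. Then $\tau$ is not open, so the defining inequality fails at some pair $(c,d)$. If all applications counted by $\rho_A(c,d)$ are held, then $d$ does not choose $c$ in Definition 1. Otherwise one of them, $(z,d)$, is rejected, and $d$ holds $Q_d$ children above $z$. None of these is in $C_f$, because there is no interleaving. Again $d$ does not choose $c$. ∎

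## 5 Random Daycare Market

We fix constants $K,L,\ell,\sigma,\kappa$ and assume throughout that $n\le\kappa m$. We write $a\lesssim b$ for $a=O(b)$. Implied constants depend only on these parameters and, in lower bounds, on the maximum quota $q$. They never depend on the priorities.

### 5.1 Preferences of Families

**Standard preferences.** This is the model of Sun et al. [2025]. Let $(p_d)$ be a distribution on $D$ with $p_d/p_{d'}\le\sigma$ for all $d,d'$, so that $1/(\sigma m)\le p_d\le\sigma/m$. Each child independently draws from it until it has an ordered list of $L\ge2$ distinct daycares. Each sibling family independently ranks a uniformly random sequence of distinct combinations from its children's lists. The length of this sequence is prescribed and is at least two.

**General preferences.** Each family has at most $\ell$ *entries*. Entry $e$ draws a daycare $X_e$ from its own distribution, which gives no daycare probability more than $\sigma/m$. All draws are independent. Each child is attached to a fixed set of its family's entries and lists their values.

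A single ranks the values in the order of its entries, skipping repetitions. The ranking of a sibling family is an arbitrary function of its own draws. It may also depend on independent randomness, on which we condition. Siblings may share entries, so a family can insist on a common daycare.

### 5.2 Priorities of Daycares

The priority profile is arbitrary and is fixed before the preferences are drawn.

**Definition 4 (Sibling Distance).** A *master list* $\rhd$ is a linear ordering of all families. An *inversion* is a triple $(c,x,d)$ with $c\in C^S$ and $f_x\ne f_c$, such that $\succ_d$ orders $c,x$ in the opposite way to how $\rhd$ orders $f_c,f_x$. The *sibling distance* is
$$\Delta=\frac1{mn^2}\min_{\rhd}\#\{\text{inversions}\}.$$

Up to a constant factor, $\Delta$ is the density of conflicts. It can therefore be estimated without finding the best master list.

**Lemma 1.** *If $m\ge4$, the number of conflicts lies between $\Delta m^2n^2/(16K^2)$ and $K\Delta m^2n^2$.*

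*Proof.* In a conflict, one of $(c,x,d)$ and $(c',x,d')$ is an inversion. Each inversion arises in this way from at most $Km$ conflicts. This gives the upper bound.

For $f\in F^S$ and $x\notin C_f$, split $C_f\times D$ into two classes according to whether $c\succ_d x$. Call the members of a smaller class *exceptional for $(f,x)$*. Let $b(f,x)$ be their number, and put $b=\sum_{f,x} b(f,x)$.

Join $(c,d)$ to $(c',d')$ when $c\ne c'$ and $d\ne d'$. The edges between the two classes correspond to conflicts. This graph is a tensor product of two complete graphs. Its degree is $(|C_f|-1)(m-1)$ and its second largest eigenvalue is 1, so its Laplacian gap is at least $m-2$. The Rayleigh quotient of the indicator of a class shows that at least $(m-2)b(f,x)/2$ edges cross. Hence there are at least $mb/4$ conflicts.

Now choose a representative $c_f$ of each family and a uniformly random daycare $d^*$. Order the families as $d^*$ orders their representatives. Let $(c,x,d)$ be an inversion, with $f=f_c$ and $h=f_x$. Consider the three comparisons

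- $c$ against $x$ at $d$,
- $c_f$ against $x$ at $d^*$,
- $c_f$ against $c_h$ at $d^*$.

The first and third differ. If the first two differ, then $(c,d)$ or $(c_f,d^*)$ is exceptional for $(f,x)$. If the last two differ, then $h\in F^S$, and $(x,d^*)$ or $(c_h,d^*)$ is exceptional for $(h,c_f)$. In expectation, these four cases account for at most $b$, $Kb$, $K^2b$ and $K^2b$ triples. Thus $\Delta mn^2\le4K^2b$. ∎

### 5.3 Main Theorem

**Theorem 2.** *Consider standard preferences and any priority profile.*

*(a) For arbitrary quotas, BDA returns a stable matching with probability $1-O(\Delta)$.*

*(b) Suppose that $m\le\kappa n$, all quotas are at most $q$, and $n$ is sufficiently large. If $q>1$, suppose also that $\Delta\ge1024K^5q^2/n^2$. Then, with probability $\Omega(\Delta^q)$, no ABH-stable matching exists.*

*In particular, for unit quotas and $m=\Theta(n)$, the probability of non-existence is $\Theta(\Delta)$ under either notion of stability.*

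Call a priority profile *universally stable* if a stable matching exists for all quotas and all preferences. Let $\mathrm{inv}$ denote the Kendall-tau distance, the number of pairs on which two orderings differ.

**Theorem 3.** *For a sequence of markets with standard preferences, bounded quotas and $m=\Theta(n)$, the following are equivalent as $n\to\infty$.*

1. *A stable matching exists with probability tending to 1.*
2. *An ABH-stable matching exists with probability tending to 1.*
3. *BDA succeeds with probability tending to 1.*
4. *$\Delta\to0$.*
5. *There are universally stable profiles $\succ'$ with $\frac1m\sum_d\mathrm{inv}(\succ_d,\succ'_d)=o(n^2)$.*

**Theorem 4.** *Consider general preferences and arbitrary quotas. Suppose that siblings share no entries, or that every daycare ranks the children of each family consecutively. Then BDA returns a stable matching with probability $1-O(\Delta)$.*

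These theorems follow from three lemmas.

**Lemma 2.** *Under the hypotheses of Theorem 4, Type-1 termination has probability $O(\Delta)$.*

**Lemma 3.** *Under general preferences, Type-2 termination has probability $O(\Delta)$.*

Call a conflict $(c,c',x,d,d')$ *$t$-deep* if at least $t$ children precede $x$ in $\succ_d$ and at least $t$ precede $c'$ in $\succ_{d'}$.

**Lemma 4.** *Consider standard preferences with $m\le\kappa n$, quotas at most $q$, and $n$ large. If $t\ge4Kq$ and there are $\Lambda m^2n^2$ conflicts that are $t$-deep, then no ABH-stable matching exists with probability $\Omega(\Lambda(t/n)^{2q-2})$. If $q=1$, all conflicts may be counted, and the bound is $\Omega(\Lambda)$.*

So the order $\Theta(\Delta)$ also holds for larger bounded quotas, whenever a constant fraction of the conflicts is $\Omega(n)$-deep.

## 6 Formal Proof of the Main Theorems

Fix a master list $\rhd$ that attains $\Delta$. We say that $f$ is *above* $g$ if $f\rhd g$.

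### 6.1 Proof of Lemma 2

If siblings are ranked consecutively, there is no interleaving. Otherwise siblings share no entries. If $c\succ_d z\succ_d c'$ for siblings $c,c'$ and an outsider $z$, then $(c,z,d)$ or $(c',z,d)$ is an inversion. So there are at most $K\Delta mn^2$ such quadruples. The three children use disjoint entries, and all list $d$ with probability at most $(\ell\sigma/m)^3$. A union bound gives $O(\Delta)$. ∎

### 6.2 Proof of Lemma 3

The final state of BDA depends on all the lists, so we cannot treat the next choice of a rejected child as a fresh draw. Instead we redraw that choice, and we put artificial applications at the old daycare to preserve its effect. This bounds the uncertainty left at the end of Step 1 by the increase that a few artificial applications cause. Large uncertainty would then have to grow exponentially as such applications are added, which the size of the market forbids.

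#### Ghosts and active families

A *ghost* at $d$ consists of $K$ artificial applications to $d$. They belong to no family and outrank all children. Given a multiset $\Gamma$ of daycares, we run Step 1 with a ghost at each member of $\Gamma$. Ghost applications always belong to $S^+$ and never to $S^-$.

A *configuration* is a pair $(X,\Gamma)$, where $X=(X_e)$, and $\mathbb E_\Gamma$ denotes expectation over $X$. Unless stated otherwise, all terms refer to the state at the end of Step 1.

- A family is *active* if it is an undecided sibling family or a single with a pending application. Let $a_f$ be the indicator of this event.
- A family *feeds* $d$ if it has a pending application to $d$ and is threatened at another daycare.
- A single $x$ *exits* if it has a pending application to a daycare drawn by only one entry in the market. Let $\xi_x$ be the indicator of this event.
- For $g\in F^S$, a pair $(x,d)$ is *$g$-discordant* if $(c,x,d)$ is an inversion for some $c\in C_g$. Let $B_g$ be the number of these pairs. Let $Y_g$ be the number of them that are listed and have $f_x$ active.

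Note that $\sum_gB_g\le\Delta mn^2$. A family with a pending application is active. Every active family is threatened: for a single with a pending application, some earlier daycare $d$ on its list has $\rho^-<Q_d\le\rho^+$.

Let $V(f,d)$ be the set of families $y\ne f$ with a child whom $d$ ranks above some child of $f$.

**Lemma 5.**

*(i) If there is no interleaving and $f$ is threatened at $d\notin\Gamma$, then some $y\in V(f,d)$ feeds $d$.*

*(ii) For every $g\in F^S$,*
$$\sum_{x\in F^O}\xi_x\lesssim\sum_{h\in F^S}a_h+|\Gamma|,\qquad \sum_{x\in F^O,\ x\rhd g}\xi_x\lesssim\sum_{h\in F^S,\ h\rhd g}a_h+|\Gamma|+Y_g.$$

*(iii) If $\Gamma=\emptyset$ and $g$ is the highest active sibling family, then $Y_g\ge1$.*

*Proof.* (i) Let $(z,d)$ be the highest pending application to $d$. The family $y=f_z$ is not threatened at $d$, since a threatening application would lie between $z$ and a sibling of $z$ and form an interleaving. Hence $y\ne f$ and $y\in V(f,d)$. As $y$ is active, it is threatened elsewhere.

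(ii) Add the members of $S^+\setminus S^-$ to $S^-$ one at a time. This partitions the pending applications into rejection chains. Each ghost starts $K$ chains, and each active sibling family starts at most $K\ell$.

At most $|\Gamma|$ singles exit at daycares with ghosts. Any other exit is the only application to its daycare, so it ends its chain. This proves the first bound.

For the second, consider a chain that is started by $g$ or a family below $g$, and that contains an application by a single above $g$. At some step, an application $(x,d)$ with $f_x$ not above $g$ displaces the application $(x',d)$ of a single above $g$, who continues the chain. Both families are active, and $x\succ_d x'$.

If $x\in C_g$, then $(x',d)$ is $g$-discordant. Otherwise take any $c\in C_g$. If $x\succ_d c$, then $(x,d)$ is $g$-discordant. If $c\succ_d x$, then $(x',d)$ is. Each application displaces another at most once and is displaced at most once. So there are at most $2Y_g$ such chains, and the second bound follows.

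(iii) Since $g$ is threatened, some pending $(x,d)$ from outside $g$ outranks a child of $g$. If $f_x$ is below $g$, this pair is counted by $Y_g$. Otherwise $x$ is a single above $g$, by the choice of $g$. Its chain is started by a family that is not above $g$, and the argument in (ii) gives $Y_g\ge1$. ∎

Part (iii) holds for arbitrary preferences. If $\Delta=0$, there are no discordant pairs and no interleavings, so BDA always succeeds. If $\Delta>0$, then $\Delta\ge1/(mn^2)$, and our upper bounds are trivial for bounded $m$. From now on we assume that $m$ is large.

#### Detaching entries

To *detach* a set $J$ of entries from $(X,\Gamma)$, we do two things. We give these entries new values that are pairwise distinct and do not occur in $X$. We also enlarge $\Gamma$ by any multiset that contains their old values, with multiplicity.

The set $J$ is *admissible* if every family $y$ with an entry in $J$ is of one of three kinds.

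- **(a)** All entries of $y$ are in $J$.
- **(b)** $y$ is a single with a pending application $(y,d)$. Its entries in $J$ are the first one that draws $d$ and all later ones.
- **(c)** $y$ is an active sibling family, threatened at a daycare that none of its entries in $J$ draws.

**Lemma 6.** *Detaching an admissible set creates no interleaving. Every active family not of kind (a) stays active, and every single of kind (b) exits. In particular, taking $J=\emptyset$, each $a_f$ is nondecreasing in $\Gamma$.*

*Proof.* Each new value is listed by only one family, so no interleaving is created.

Call a daycare *old* if it occurs in $X$. Call an original application *kept* if it belongs to a ghost or is listed through an entry outside $J$. Plain symbols refer to the final state of the original run. Hatted symbols refer to the current state of the run on the new configuration. We prove the following invariant by induction along the new run.

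> Every sibling family decided so far is either of kind (a), or is decided in the original run on the same tuple.

We first show that the invariant implies
$$\hat\rho^-(c,d)\le\rho^-(c,d)\le\rho^+(c,d)\le\hat\rho^+(c,d)\quad\text{for all } c \text{ and all old } d.\tag{1}$$

For the left inequality, we claim that every application in $\hat A^-$ to an old daycare lies in $A^-$. For members of $\hat S^-$, this follows from the invariant. Take the singles' applications in the order in which $\hat A^-$ is built. If $(x,d)$ is one of them and $d$ is old, the list of $x$ up to $d$ is unchanged. The applications that forced $(x,d)$ therefore go to old daycares, and they lie in $A^-$ by induction. So $(x,d)\in A^-$.

For the right inequality, each detached entry with old value $d$ removes at most $K$ applications to $d$, and its ghost adds $K$. Hence $\rho_B\le\hat\rho^+$ for every $B\subseteq A^+$ whose kept members lie in $\hat A^+$. By the invariant, $B=S^+$ is such a set. Build $A^+$ from $S^+$ one application at a time. When a kept application $(x,d)$ is forced by the current set $B$, the list of $x$ up to $d$ is unchanged, so $\rho_B\le\hat\rho^+$ forces it into $\hat A^+$ too. Thus $B=A^+$ is also such a set, and (1) follows.

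Suppose now that the new run decides a family $h$ that is not of kind (a). If $h$ were active in the original run, it would be threatened through a kept pair. By (1) it would still be threatened, a contradiction. So $h$ is decided in the original run and has no entry in $J$. Since $h$ is now unthreatened, all four terms of (1) agree at its listed pairs, and it chooses the same tuple. This proves the invariant, and with it the claim about sibling families.

Finally, let $(x,d)$ be a pending application of a single not of kind (a). For kind (b), take the application in the definition. The part of the list before $d$ is unchanged. Each daycare in this part has $\rho^+$ at least its quota, and one has $\rho^-$ below its quota. By (1), the same holds at the end of the new run. So the next application on the new list is pending. For kind (b), it goes to a daycare that no other entry draws. ∎

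Put $r=2\ell+3$. For a multiset $Z$ of at most three daycares, let $\Gamma\oplus Z$ be obtained from $\Gamma$ by adding $Z$ and $r-|Z|$ independent uniform daycares. The expectation $\mathbb E_{\Gamma\oplus Z}$ averages over these daycares as well.

**Lemma 7.** *Fix $\Gamma$ with $|\Gamma|\le2m$ and a set $J$ of at most $2\ell$ entries. Prescribe values for $t$ of these entries, forming a sub-multiset of $Z$. Let $\Phi,\Psi$ be nonnegative functions of a configuration. Suppose that $\Phi(\cdot,\Gamma)\lesssim m$, and that $\Phi$ vanishes unless the prescribed values are taken. Suppose also that $\Phi(X,\Gamma)\le\Psi(X',\Gamma')$ whenever $(X',\Gamma')$ arises from $(X,\Gamma)$ by detaching $J$ with $r$ new ghosts. Then*
$$\mathbb E_\Gamma\Phi\lesssim m^{-t}\,\mathbb E_{\Gamma\oplus Z}\Psi+m^{-10}.$$

*Proof.* Each daycare is absent from $X$ with probability at least $(1-\sigma/m)^{\ell n}\ge2\eta$, for a constant $\eta>0$. For $e\in J$, consider the mass that the distribution of $e$ gives to the absent daycares. Its mean is at least $2\eta$, and changing one entry changes it by at most $\sigma/m$. By the bounded differences inequality [McDiarmid, 1989], it is below $\eta$ with probability at most $\exp(-2\eta^2m^2/(\sigma^2\ell n))=e^{-\Omega(m)}$. These events contribute $O(m^{-10})$ to $\mathbb E_\Gamma\Phi$.

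Obtain $X'$ by redrawing the entries in $J$ independently. Obtain $\Gamma'$ from $\Gamma$ by adding $Z$, the old values of the unprescribed entries in $J$, and enough uniform daycares to make $r$ additions. For every $X$ outside the exceptional events, the new values are distinct and absent from $X$ with probability at least $(\eta/2)^{2\ell}$. Therefore
$$\mathbb E_\Gamma\Phi\lesssim\mathbb E\big[\Psi(X',\Gamma');\ X\text{ takes the prescribed values}\big]+m^{-10}.$$

The vector $X'$ has the law of $X$ and is independent of $(X_e)_{e\in J}$. The prescribed values are taken with probability at most $(\sigma/m)^t$. The law of each other old value is at most $\sigma$ times the uniform law. The claim follows. ∎

#### Local estimates

Let $G$ be the event that there is no interleaving, and let $N=\sum_fa_f$. Define
$$W=\mathbf 1_G\,(N+|\Gamma|+1),\qquad u_f(\Gamma)=\mathbb E_\Gamma[Wa_f],\qquad M(k)=1+\max_{|\Gamma|=k}\mathbb E_\Gamma W^2.$$
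By Lemma 6, $W$ and $u_f$ are nondecreasing in $\Gamma$, and $M$ is nondecreasing in $k$. Also $M(k)\le1+(n+k+1)^2$.

**Lemma 8.** *Let $|\Gamma|\le2m$ and let $f$ be a family. Let $H$ be either $W$ or $\mathbf 1_Ga_h$ for a family $h\ne f$. For daycares $d,d'$, possibly equal, put $j=|\{d,d'\}|$ and $\mathbb E'=\mathbb E_{\Gamma\oplus\{d,d',d'\}}$. Then*
$$\mathbb E_\Gamma[H;\ f\text{ draws }d\text{ and is threatened at }d']\lesssim\frac1{m^{j}}\Big(\mathbf 1_{d'\in\Gamma}\,\mathbb E'H+\frac1m\sum_{y\in V(f,d')}\mathbb E'[Ha_y]\Big)+m^{-9}.$$

*Proof.* On this event, $j$ entries of $f$ take the values in $\{d,d'\}$. We fix these entries at the cost of a constant factor.

If $d'\in\Gamma$, let $J$ be the set of all entries of $f$. Detaching $J$ with $r$ new ghosts does not decrease $H$. Indeed, $G$ is preserved, only $f$ can become inactive, and $|\Gamma|$ increases. Apply Lemma 7 with $t=j$ and $\Psi=H$.

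If $d'\notin\Gamma$ and $H\neq0$, then some $y\in V(f,d')$ feeds $d'$, by Lemma 5(i). Fix $y$ and an entry $e$ of $y$. Restrict to the event that $y$ feeds $d'$ and that $e$ is its first entry to draw $d'$. Let $J$ consist of all entries of $f$, the entry $e$ and, if $y$ is a single, all later entries of $y$. On the restricted event $J$ is admissible, with $y$ of kind (b) or (c). Detaching it keeps $y$ active and, as before, does not decrease $H$. Apply Lemma 7 with $t=j+1$ and $\Psi=Ha_y$, and sum over $y$ and $e$. ∎

We record the consequences that we need. Let $|\Gamma|=k\le2m$. Recall that an active family is threatened somewhere, and that $W$ dominates both $N$ and the number of ghosts on $G$.

Taking $H=W$ and summing over $d=d'$ gives
$$u_f(\Gamma)\lesssim M(k+r)/m.\tag{2}$$
Fixing $d$ and summing over $d'$ gives, with maxima over $|\Gamma'|=k+r$,
$$\mathbb E_\Gamma[Ha_f;\ f\text{ draws }d]\lesssim\frac{\mathbf 1_{d\in\Gamma}}m\max\mathbb E_{\Gamma'}H+\frac1{m^2}\max\mathbb E_{\Gamma'}[HW]+m^{-8}.\tag{3}$$
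Now sum (3) over the $g$-discordant pairs $(x,d)$, with $f=f_x\ne g$. At most $nk$ of these pairs have $d\in\Gamma$. With $H=W$ we obtain
$$\mathbb E_\Gamma[WY_g]\lesssim k\sqrt{M(k+r)}+B_gM(k+r)/m^2.\tag{4}$$
With $\Gamma=\emptyset$ and $H=\mathbf 1_Ga_g$, we have $HW=Wa_g$. So (2) yields
$$\mathbb E_\emptyset[\mathbf 1_Ga_gY_g]\lesssim B_gM(2r)/m^3.\tag{5}$$

#### Bounding the number of active families

**Lemma 9.** *There is a constant $\Delta_0>0$ such that, if $\Delta\le\Delta_0$, then $M(k)\lesssim(k+1)^2$ for all $k\ge0$.*

*Proof.* Let $k\le m$, and let $\Gamma$ attain the maximum in $M(k)$. Write
$$u_f=u_f(\Gamma),\qquad M'=M(k+2r),\qquad R=M'-M(k)+(k+1)\sqrt{M'}\ \ge1.$$
Let $s$ be the sum of $u_h$ over all sibling families, and let $s_g$ be the sum over those above $g$.

Suppose that $\Gamma'\supseteq\Gamma$ has size $k+r$. Every term on the right of
$$\mathbb E_\Gamma W^2=\sum_fu_f(\Gamma)+(|\Gamma|+1)\,\mathbb E_\Gamma W$$
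is nondecreasing in $\Gamma$. Because $\Gamma$ is a maximizer, the left side increases by at most $M'-M(k)$ when we pass to $\Gamma'$. Hence, for every set $F'$ of families,
$$\sum_{f\in F'}u_f(\Gamma')\le\sum_{f\in F'}u_f+R.\tag{6}$$

*Singles.* Split the event that $x$ is active according to its first entry that carries a pending application. Detaching that entry and all later ones makes $x$ exit and does not decrease $W$. By Lemma 7,
$$u_x\lesssim\mathbb E_{\Gamma\oplus\emptyset}[W\xi_x]+m^{-10}.$$
Sum over $x$, and apply Lemma 5(ii), then (6), and (4) with $k+r$ ghosts. This gives
$$\sum_{x\in F^O}u_x\lesssim s+R,\qquad\sum_{x\in F^O,\ x\rhd g}u_x\lesssim s_g+R+\frac{B_gM'}{m^2}.\tag{7}$$

*Sibling families.* Apply Lemma 8 with $f=g$, $H=W$ and $d=d'$, and sum over $d$:
$$u_g\lesssim\frac Rm+\frac1{m^2}\sum_{d\in D}\ \sum_{y\in V(g,d)}\mathbb E_{\Gamma\oplus\{d,d,d\}}[Wa_y].$$
For each $d$, the families $y$ above $g$ contribute at most $\sum_{y\rhd g}u_y+R$, by (6). Each term with $y$ below $g$ gives a $g$-discordant pair $(x,d)$ with $x\in C_y$. So there are at most $B_g$ such terms in all, and each is $O(M'/m)$ by (2). Together with (7), this yields
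$$u_g\lesssim\frac{s_g+R}m+\frac{B_gM'}{m^3}.\tag{8}$$

Go through the sibling families from the top of the master list. By (8), each step multiplies the partial sum by at most $1+O(1/m)$ and adds $O(R/m+B_gM'/m^3)$. There are at most $\kappa m$ steps, so the product of the multipliers is bounded. Since $\sum_gB_g\le\Delta mn^2$, we obtain $s\lesssim R+\Delta M'$.

*The recursion.* We have $M(k)=1+\sum_fu_f+(k+1)\mathbb E_\Gamma W$. By (7) and the bound on $s$, there is a constant $\lambda$, independent of $k$ and $\Delta$, such that
$$M(k)\le\lambda\big(M'-M(k)+(k+1)\sqrt{M'}+\Delta M'\big).$$
Set $\Delta_0=1/(4\lambda)$, and use $\lambda(k+1)\sqrt{M'}\le M'/4+\lambda^2(k+1)^2$. Then
$$M(k)\le\theta\,M(k+2r)+O\big((k+1)^2\big),\qquad\theta=\frac{\lambda+1/2}{\lambda+1}<1.\tag{9}$$

For $k>m$, inequality (9) follows from $M(k)\le1+(n+k+1)^2$. So it holds for every $k$, and we may iterate it. Since $M$ grows at most quadratically, $\theta^iM(k+2ri)\to0$ as $i\to\infty$. Therefore
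$$M(k)\lesssim\sum_{i\ge0}\theta^i(k+2ri+1)^2\lesssim(k+1)^2.\qquad∎$$

We can now prove Lemma 3. The claim is trivial if $\Delta>\Delta_0$. Otherwise $M(2r)\lesssim1$ by Lemma 9. By Lemma 5(iii) and (5),
$$\Pr[\text{Type-2 termination}]\le\sum_{g\in F^S}\mathbb E_\emptyset[\mathbf 1_Ga_gY_g]\lesssim\frac1{m^3}\sum_gB_g\lesssim\Delta.\qquad∎$$

### 6.3 Proof of Lemma 4

Join each family to the daycares on its children's lists. A *cell* is a set of at most $2q$ families, with their lists and rankings specified, that forms a connected market with no ABH-stable matching. Its *weight* is the probability that these families draw as specified. The cell *occurs* if they do so and no other family lists any of its daycares. In that case the whole market has no ABH-stable matching.

Let $w$ be the total weight of all cells, and let $T$ be the number of cells that occur. A cell has $O(1)$ daycares, which all other families avoid with probability at least $(1-O(1/m))^n=\Omega(1)$. Hence $\mathbb ET\gtrsim w$.

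Two distinct cells that both occur are different connected components, so they have no family in common. Hence $\mathbb ET^2\le w+w^2$. By the Cauchy–Schwarz inequality,
$$\Pr[T>0]\ge\frac{(\mathbb ET)^2}{\mathbb ET^2}\gtrsim\frac w{1+w}.\tag{10}$$

To bound $w$, take a $t$-deep conflict $(c,c',x,d,d')$, and put $f=f_c$ and $g=f_x$. Choose $Q_d-1$ *fillers* above $x$ in $\succ_d$, and $Q_{d'}-1$ fillers above $c'$ in $\succ_{d'}$. Take them from distinct families other than $f$ and $g$. Since $t\ge4Kq$, there are at least $t/2$ options for each filler. When $q=1$, no filler is needed and any conflict will do.

Specify the preferences of these families as follows.

- The list of $c$ starts with $d$, that of $c'$ with $d'$, and that of $x$ with $d,d'$. Each filler's list starts with the daycare for which it was chosen.
- All other list positions in these families hold pairwise distinct daycares outside $\{d,d'\}$.
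- Each family ranks the tuple of its children's first choices first.
- Family $f$ ranks the tuple of second choices second. Family $g$ ranks second the tuple that puts $x$ at $d'$ and its other children at their first choices.

We check that this is a cell. Exactly $Q_d+1$ children list $d$, and $x$ is the lowest of them. Exactly $Q_{d'}+1$ children list $d'$, and $c'$ is the lowest. Every other daycare is listed at most once. So in an ABH-stable matching each filler's family has its first tuple, and $f$ has one of its first two.

If $f$ has its first tuple, then $d$ and $d'$ are full without $x$, and $g$ blocks with its second tuple. If $f$ has its second tuple, then $d$ has room for $x$, so $g$ has its first tuple. Now $d'$ has a free seat and $c\succ_d x$, so $f$ blocks with its first tuple.

With $i\le2q-2$ fillers, these specifications have total weight $\Omega(m^{-4-i})$, and there are at least $(t/2)^i$ ordered choices of fillers. Each cell arises from $O(1)$ choices of conflict and fillers. As $m=\Theta(n)$, we get $w\gtrsim\Lambda(t/n)^{2q-2}$, or $w\gtrsim\Lambda$ when $q=1$. These quantities are bounded, so (10) proves the lemma. ∎

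### 6.4 Proofs of Theorems 2–4

*Proof of Theorem 4.* Combine Theorem 1 with Lemmas 2 and 3. ∎

*Proof of Theorem 2.* (a) Compare standard preferences with the general preferences in which every child has $L$ entries of its own, drawn from $(p_d)$. A given list of distinct daycares is at most $(1-L\sigma/m)^{-L}$ times as likely in the first model as in the second. Over all children, the ratio is at most $(1-L\sigma/m)^{-Ln}=O(1)$. Give the families the same rankings in both models when no child draws a daycare twice, and arbitrary rankings otherwise. The bound of Theorem 4 then transfers.

(b) For $q=1$, combine Lemmas 1 and 4. For $q>1$, let $t=\lfloor n\sqrt{\Delta/(64K^3)}\rfloor$, which is at least $4Kq$. In a conflict that is not $t$-deep, either $c$ and $x$ are among the top $t$ children of $d$, or $x$ and $c'$ are among the top $t$ of $d'$. There are at most $2Kt^2m^2\le\Delta m^2n^2/(32K^2)$ such conflicts. By Lemma 1, $\Lambda\ge\Delta/(32K^2)$. Lemma 4 now gives probability $\Omega(\Delta\cdot\Delta^{q-1})$. ∎

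*Proof of Theorem 3.* Theorems 1 and 2 give $4\Rightarrow3\Rightarrow1\Rightarrow2\Rightarrow4$.

For $m\ge4$, a profile is universally stable exactly when its sibling distance is zero. Indeed, BDA always succeeds when $\Delta=0$, as noted after Lemma 5. If $\Delta>0$, Lemma 1 supplies a conflict and Example 1 applies.

To prove $5\Rightarrow4$, take a master list for which $\succ'$ has no inversion. It shows that $\Delta mn^2\le2\sum_d\mathrm{inv}(\succ_d,\succ'_d)$.

To prove $4\Rightarrow5$, assume $\Delta>0$ and put $b=\lceil n\sqrt\Delta\rceil$. Number the sibling families along $\rhd$, and choose a uniformly random residue modulo $b$. Cut the master list just above each sibling family whose number has that residue. Each resulting segment contains at most $b$ sibling families.

Let $\succ'_d$ rank the segments in order. Within a segment, it ranks the sibling families first, in the order $\rhd$, and then the singles, in the order $\succ_d$. This profile has sibling distance zero.

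Let $I_d$ be the number of inversions at $d$. The pairs on which $\succ_d$ and $\succ'_d$ differ are of three kinds.

- Pairs within a segment that involve a child with siblings. There are at most $Kbn$ of these.
- Pairs across segments that involve a child with siblings. There are at most $I_d$ of these.
- Singles $x\rhd y$ in different segments with $y\succ_d x$.

For the third kind, suppose that $j$ sibling families lie between $x$ and $y$. The pair is separated with probability at most $j/b$. Each of the $j$ families forms an inversion at $d$ with $x$ or with $y$. Summing over pairs, the expected number of the third kind is at most $nI_d/b$.

Some residue therefore gives
$$\frac1{mn^2}\sum_d\mathrm{inv}(\succ_d,\succ'_d)\le\frac{Kb}n+\Delta+\frac{n\Delta}b\lesssim\sqrt\Delta+\frac1n.\qquad∎$$

## 7 Applications

In this section we assume standard preferences, bounded quotas and $m=\Theta(n)$. Let $\alpha=|C^S|/n$. If the priorities are random and independent of the preferences, we can condition on them. Theorem 2 then shows that existence has probability tending to 1 if and only if $\mathbb E\Delta\to0$.

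**Few siblings.** Every profile has $\Delta\le\alpha$. So non-existence has probability $O(\alpha)$, whatever the priorities are.

**Mallows priorities.** Sun et al. draw each ordering independently with probability proportional to $\phi^{\mathrm{inv}(\succ,\succ_0)}$. The reference ordering $\succ_0$ keeps each family together, except with probability $n^{-1-\varepsilon}$. The distance from $\succ_0$ is a sum of $n$ truncated geometric variables, so its mean is at most $n\phi/(1-\phi)$. Hence
$$\mathbb E\Delta\lesssim\frac{\phi}{n(1-\phi)}+n^{-1-\varepsilon}.$$
Conversely, exchanging two children changes the distance by at most $2n$. So each candidate quintuple is a conflict with probability at least $\phi^{4n}/4$, and Lemma 1 gives $\mathbb E\Delta\gtrsim\alpha\phi^{4n}$. For constant $\alpha>0$, their hypothesis $\phi=O(\log n/n)$ can thus be replaced by $n(1-\phi)\to\infty$, and by nothing weaker.

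**One ordering of individuals.** Suppose that all daycares use the same ordering of children, as in Biró et al. [2011]. Let $\nu_f$ be the number of outsiders ranked between the highest and lowest child of $f$. The number of conflicts is $\Theta(m^2\sum_f\nu_f)$. So existence has probability tending to 1 exactly when $\sum_f\nu_f=o(n^2)$. With unit quotas, non-existence has probability $\Theta(n^{-2}\sum_f\nu_f)$. Identical priorities are therefore not enough: siblings must also be ranked close together on average.

**Independent daycares and exceptional children.** Start from a common ranking of families. Let a fraction $\beta$ of the daycares rank children arbitrarily, and let every other daycare move up to $\beta n$ children to arbitrary positions. Then $\Delta=O(\beta)$, and BDA succeeds with probability $1-O(\beta)$ for any share of siblings.

## 8 Conclusion

In random daycare markets with short lists, bounded family sizes, bounded quotas and proportionally many daycares, one statistic of the priorities decides whether stable matchings exist with high probability. With unit quotas, it also determines the probability of non-existence up to a constant factor. The failure probability of BDA is then within a constant factor of the best possible.

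Three questions remain open here. For quotas above one, our bounds $\Omega(\Delta^q)$ and $O(\Delta)$ do not match when the conflicts concentrate at the top of the priority orderings. We do not treat lists that grow with the market, or markets with $o(n)$ daycares. Finally, our constants are not optimized and give no numerical guarantee at the size of an actual municipality.
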